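\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ot}{\widetilde O}

\begin{document}

\title{Forward Stepwise Greedy Learning in Nearly Linear Time for Arbitrary Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orthogonal greedy learning and forward stepwise regression traverse the dictionary at every step, so choosing $k$ out of $n$ atoms from $m$ samples takes order $mnk$ operations. We give a randomized algorithm that needs only $mn+nk\sqrt m+mk^2$ operations, up to logarithmic factors. At every step it selects an atom whose partial correlation with the residual is within a factor $1-\eta$ of the largest. It can continue until these correlations fall to the noise level $m^{-1/2}$. No incoherence, sparsity or noise model is assumed, and the collinearity tolerance enters only through its logarithm. For $k\le\sqrt{\min(m,n)}$ the whole run costs polylogarithmically many traversals, and the standard learning rate is retained. We also show that exact greedy selection is at least as hard as triangle detection.
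\end{abstract}

\begin{IEEEkeywords}
Orthogonal greedy learning, forward stepwise regression, greedy criterion, sketching, computational complexity.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{any} supervised learning methods fit $m$ samples by a short linear combination of atoms taken from a dictionary of size $n$. Greedy methods add one atom at a time and refit by least squares. Orthogonal greedy learning (OGL), also called orthogonal matching pursuit, adds the atom most correlated with the residual \cite{BCDD}. Forward stepwise regression, also called orthogonal least squares, adds the atom that most reduces the residual after refitting \cite{Efroymson,CCG}. Both compute $n$ inner products of length $m$ at each step. For a large dictionary, these traversals dominate the cost.

\subsection{Motivations}

Xu, Lin, Zeng, Liu and Xu \cite{XLZLX} proposed to remove this cost by changing the \emph{greedy criterion}. Adapting a threshold rule of Temlyakov \cite{Tem08}, they accept the first atom whose cosine with the residual exceeds $\delta$, and they stop when there is none. They report large savings in experiments. Their worst-case bound, however, is still one traversal per step. This leaves a basic question: can a relaxed criterion make an entire run about as cheap as one traversal, for every dictionary?

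Their experiments also indicate where the difficulty lies. With Gaussian atoms and $m=1000$, the tuned thresholds are between $10^{-6}$ and $10^{-3}$, far below $m^{-1/2}$. In such a redundant dictionary every atom soon lies very close to the span of the selected ones. Its usefulness is then decided by a tiny orthogonal component. The natural score is the cosine between the residual and that component, which is the forward stepwise score. Subsampling the data does not estimate it well, because the sampling error is proportional to the whole atom. Updating all the components explicitly costs a traversal per step again.

\subsection{Our contributions}

$\bullet$ We show that $k$ steps of forward stepwise regression, each within a factor $1-\eta$ of the best, take $\Ot(mn+nk\sqrt m+mk^2)$ operations (Theorem~\ref{main}). The last term is the usual cost of one least squares fit on the selected atoms. Thus selection costs $\Ot(1+k/\sqrt m)$ traversals instead of $k$. To our knowledge, no polynomial improvement on $mnk$ without fast matrix multiplication was known for this task on general dictionaries.

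$\bullet$ We obtain this from a randomized version of the threshold criterion. It can be sampled exactly from approximate scores, which allows small sketches of the orthogonal components to be reused over many steps.

$\bullet$ We show that some relaxation appears to be needed: the exact criterion detects triangles in graphs (Theorem~\ref{hard}).

$\bullet$ We verify that the learning rate $(\log(mn)/m)^{1/2}$ is attained in $\Ot(mn+m^2)$ operations (Theorem~\ref{learn}).

\subsection{Organization}

Section II gives the setting and reviews earlier work. Section III introduces the criterion, and Section IV presents the algorithm and its guarantees. Section V discusses limitations. All proofs are in the Appendix.

\section{Preliminaries}

\subsection{Statistical learning theory}

Let $(x_i,y_i)_{i=1}^m$ be the samples and $\mathcal D_n$ a dictionary of $n$ functions, where $m,n\ge2$. We identify a function $f$ with the vector $m^{-1/2}(f(x_i))_{i\le m}$ and put $y=m^{-1/2}(y_i)_{i\le m}$. The empirical norm then becomes the Euclidean norm $\|\cdot\|$. The computational results assume only that $\|g\|\le1$ for all $g\in\mathcal D_n$.

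For the learning result, the samples are drawn independently from a distribution $\rho$, with $|y_i|\le M$, and $\sup_x|g(x)|\le1$ for every atom. We write $\mathcal E$ and $\mathcal E_{\bf z}$ for the expected and empirical squared loss, $f_\rho$ for the regression function, and $\pi_M$ for truncation to $[-M,M]$. As in \cite{BCDD,XLZLX}, we suppose that some $h=\sum_g a_gg$ satisfies
\begin{equation}\label{prior}
\sum_g|a_g|\le\mathcal B,\qquad \|f_\rho-h\|_\infty\le\mathcal Bn^{-r}.
\end{equation}

\subsection{Greedy learning}

After $g_1,\dots,g_t$ have been selected, let $V_t$ be their span and $P_t$ the orthogonal projection onto $V_t$. The estimator is $f_t=P_ty$ and the residual is $r_t=y-f_t$. We count arithmetic operations, square roots, comparisons and uniform random draws at unit cost. Earlier ways of saving work fall into four groups.

$\bullet$ \textit{Fewer atoms.} One may search a random subdictionary \cite{MDR,Khanna}. Under weak submodularity \cite{DK} this gives an approximation guarantee for the final fit, but a single good atom can be missed at any step.

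$\bullet$ \textit{Fewer samples.} Online matching pursuit \cite{SBA} allocates samples adaptively under restricted isometry and irrepresentability conditions. VIF regression \cite{LFU} estimates distances to the span from a subsample, and it tests each atom only once.

$\bullet$ \textit{Cheaper iterations.} The methods of \cite{HV,YHC} simplify the updates or take several atoms at a time. Each iteration still traverses the dictionary.

$\bullet$ \textit{Convex substitutes.} Very fast methods exist for related convex problems, based on sampling \cite{CHW}, interior points \cite{BLSS} or few matrix--vector products \cite{KOS,Ouyang}. They do not produce a greedy path.

\section{Greedy criterion}

Fix a collinearity tolerance $0<\tau\le1$. For $r_t\ne0$ define
\begin{equation}\label{score}
\begin{gathered}
d_t(g)=\|g-P_tg\|,\qquad w_t(g)=\max\{d_t(g),\tau\},\\
c_t(g)=\frac{|\ip{r_t}{g}|}{\|r_t\|\,w_t(g)}.
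\end{gathered}
\end{equation}
For $\tau=1$, the score $c_t$ is the cosine used in OGL and in \cite{XLZLX}. Whenever $d_t(g)\ge\tau$, it is the absolute partial correlation: adding $g$ multiplies $\|r_t\|^2$ by exactly $1-c_t(g)^2$. A very small $\tau$ therefore gives forward stepwise regression, with atoms discounted only when they are within $\tau$ of the span.

Fix also a threshold $\delta$, an accuracy $\varepsilon$ and a budget $k$. Every run ends when $t=k$ or $\|r_t\|\le\varepsilon\|y\|$. Until then, the \emph{exact criterion} selects a maximizer of $c_t$, or stops if the maximum is at most $\delta$.

We allow any $\delta\ge m^{-1/2}$. A partial correlation of $m^{-1/2}$ corresponds to an $F$-to-enter statistic of at most one, so this range includes the usual entry thresholds, such as those of AIC and BIC. Even in this range, the exact criterion is expensive.

\begin{theorem}\label{hard}
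Consider a tripartite graph with parts of sizes $n$, $k$ and $N$, where $N$ is a square. Put $m=N+25k$, $\delta=m^{-1/2}$ and $\varepsilon=1/m$. In $O((n+k)m)$ operations one can construct $y\in\mathbb R^m$ and $n+k$ atoms, with rational entries of $O(\log m)$ bits, having the following property. For every $\tau\in(0,1]$, the atoms selected by the exact criterion within $k$ steps determine whether the graph has a triangle.
\end{theorem}

Take $n=N=k^2$. The standard implementation then needs order $k^5$ operations. Triangle detection on $N$ vertices splits into $k$ such instances, so an exact implementation in $O(k^{5-c})$ operations would detect triangles in $O(N^{3-c/2})$ operations. All known algorithms of that speed use fast matrix multiplication, and it is conjectured that no combinatorial one exists \cite{VW}. On the same inputs, the following criterion will cost $\Ot(k^4)$.

Add a stopping symbol $\bot$ to the dictionary and set $c_t(\bot)=\delta$. The \emph{$\beta$-greedy criterion} draws $g\in\mathcal D_n\cup\{\bot\}$ with probability
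\begin{equation}\label{gibbs}
\frac{c_t(g)^\beta}{Z_t},\qquad Z_t=\delta^\beta+\sum_{g'\in\mathcal D_n}c_t(g')^\beta .
\end{equation}
It stops if $g=\bot$ and otherwise sets $g_{t+1}=g$. This is an exponential mechanism \cite{MT} applied to the logarithms of the scores. Atoms in $V_t$ have score zero, so the selected atoms are linearly independent.

Put $\mu_t=\max\{\delta,\max_{g\in\mathcal D_n}c_t(g)\}$. Since $Z_t\ge\mu_t^\beta$, the draw satisfies
\begin{equation}\label{near}
\Pr\{c_t(g)<(1-\eta)\mu_t\}\le ne^{-\eta\beta}.
\end{equation}
A logarithmic $\beta$ therefore gives a weak greedy algorithm in the sense of \cite{Tem00}, with weakness parameter close to one.

\section{$\beta$-greedy learning with few traversals}

Throughout, $1\le k\le m$, $m^{-1/2}\le\delta\le1$, $0<\tau\le1$ and $\varepsilon,\eta,p\in(0,1/2]$. Set
\[
\beta=\lceil\eta^{-1}\ln(mn/p)\rceil,\qquad \alpha=\frac1{7\beta}.
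\]
The notation $\Ot$ hides a fixed polynomial in $1/\eta$ and $\log(mn/(\tau\varepsilon p))$.

The main tool is a data structure that follows all $n$ scores along a prescribed sequence of atoms.

\begin{proposition}\label{track}
There is a randomized procedure, the \emph{tracker}, which receives atoms one at a time and uses at most $\Ot(mn+nk\sqrt m+mk^2)$ operations in total. It has the following property. Let $g_1,\dots,g_K$, with $K<k$, be any fixed sequence of linearly independent atoms such that $\|r_K\|>\varepsilon\|y\|$. With probability at least $1-p/2$, for every $0\le t\le K$, the tracker returns from $g_1,\dots,g_t$ numbers $\hat c_t(g)\ge0$ such that
\begin{equation}\label{acc}
|\hat c_t(g)-c_t(g)|\le\alpha\max\{\delta,c_t(g)\},\qquad g\in\mathcal D_n.
\end{equation}
\end{proposition}

The tracker implicitly replaces each atom by a representative modulo $V_t$ of norm at most $3d_t(g)$. Sampling errors then have the right scale, but each sampled inner product costs an extra $\Ot(k)$ operations. The changes of the residual are grouped into dyadic blocks of steps. By orthogonality, only $\Ot(\sqrt m)$ of these changes are large, and we pay the extra cost for them. For the others we use a stored sketch of the representative, of length $\Ot(\sqrt m)$. This sketch is renewed only when the distance of the atom or the norm of the residual has roughly halved.

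Several ingredients are borrowed. The representatives come from sketched least squares \cite{Sarlos}, the sampling is that of \cite{CHW}, and dyadic blocks are standard in continual estimation \cite{DNPR}.

Proposition~\ref{track} does not justify selecting the maximizer of $\hat c_t$, because the sequence would then depend on the sketches. We use rejection sampling to remove this dependence. Randomizing a greedy choice to protect a sketch was done in \cite{Fahrbach} for minimum degree orderings, and rejection sampling of pivots appears in \cite{ETW}.

\begin{algorithm}[ht]
\caption{Fast $\beta$-greedy learning}\label{alg}
\begin{algorithmic}
\STATE \textbf{Step 1 (Initialization).} Set $t=0$ and $r_0=y$, and start the tracker.
\STATE \textbf{Step 2 (Termination test).} If $t=k$ or $\|r_t\|\le\varepsilon\|y\|$, output $f_t$.
\STATE \textbf{Step 3 (Proposal weights).} Pass $g_t$ to the tracker if $t\ge1$, and obtain $\hat c_t$. If the tracker aborts, output $f_t$. Put $U(\bot)=\delta$ and
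\[U(g)=\frac{\hat c_t(g)+\alpha\delta}{1-\alpha},\qquad g\in\mathcal D_n.\]
\STATE \textbf{Step 4 (Selection).} Draw $g$ with probability proportional to $U(g)^\beta$. Compute $c_t(g)$ exactly, and accept with probability $\min\{1,(c_t(g)/U(g))^\beta\}$. Repeat until acceptance, at most $\lceil4\ln(2k/p)\rceil$ times. If $\bot$ or nothing is accepted, output $f_t$.
\STATE \textbf{Step 5 (Orthogonal projection).} Set $g_{t+1}=g$ and compute $f_{t+1}$ and $r_{t+1}$ by Gram--Schmidt. Increase $t$ and go to Step 2.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
For every $y\in\mathbb R^m$ and every dictionary of $n$ vectors of norm at most one, Algorithm~\ref{alg} uses
\[
\Ot\big(mn+nk\sqrt m+mk^2\big)
\]
operations. Its run is within total variation distance $p$ of a run of the $\beta$-greedy criterion. In particular, with probability at least $1-2p$:
\begin{enumerate}
\item every selected atom satisfies $c_t(g_{t+1})\ge(1-\eta)\mu_t$;
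\item if the run ends with $t<k$ atoms, then $\|r_t\|\le\varepsilon\|y\|$ or $\max_{g\in\mathcal D_n}c_t(g)\le\delta/(1-\eta)$.
\end{enumerate}
\end{theorem}

The projections are exact, and both guarantees refer to the full data. Up to logarithms, the saving over $mnk$ is the factor $\min\{k,\sqrt m,n/k\}$. The time is $\Ot(mn)$ when $k\le\sqrt{\min(m,n)}$. For a path of full length $k=m$ it is $\Ot(nm^{3/2}+m^3)$, instead of $O(nm^2)$. A threshold below $m^{-1/2}$ can be handled by appending zero coordinates, which replaces $m$ by $\lceil\delta^{-2}\rceil$.

The term $mn$ cannot be avoided when $\delta=m^{-1/2}$. Let $y$ be constant and nonzero, and let all atoms vanish except one, which equals $1/3$ on an unknown block of nine coordinates. That atom has score $3\delta$, so it must be selected. Finding it is an unstructured search among $n\lfloor m/9\rfloor$ positions.

Finally, the acceleration preserves the learning rate of \cite{BCDD}, whose argument we follow.

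\begin{theorem}\label{learn}
Assume \eqref{prior}. Let $f_{\bf z}$ be the output of Algorithm~\ref{alg} with $\eta=1/2$, $\delta=m^{-1/2}$, $\varepsilon=1/m$, $k=\lceil\sqrt{m/\ln(mn)}\,\rceil$ and any $\tau$. It is computed in $\Ot(mn+m^2)$ operations, and with probability at least $1-4p$,
\begin{multline*}
\mathcal E(\pi_Mf_{\bf z})-\mathcal E(f_\rho)\\
\le C(\mathcal B+M)^2\sqrt{\frac{\ln(mn)}m}\,\ln\frac2p+2\mathcal B^2n^{-2r},
\end{multline*}
where $C$ is an absolute constant.
\end{theorem}

\section{Conclusion and further discussions}

Xu et al.\ \cite{XLZLX} argued that the greedy criterion governs the cost of greedy learning. Theorems~\ref{hard} and~\ref{main} support this in the worst case. A polynomial speedup of the exact criterion would give subcubic triangle detection. An arbitrarily small fixed slack permits nearly linear time for $k\le\sqrt{\min(m,n)}$, even for forward stepwise regression on an almost collinear dictionary.

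The results have limits. The logarithmic factors are large, we work in exact arithmetic, and we report no experiments, so we make no claim about practical speed. We also do not know whether the term $nk\sqrt m$ can be removed when $k\gg\sqrt m$.

\appendices
\section{Proofs}

\subsection{Standard estimates}

We use the following facts.

\textbf{(F1)} \cite{Cohen}. For $q\in(0,1/2)$ there is a random matrix $S\in\mathbb R^{\nu\times m}$, with $\nu=O(k\log(k/q))$ and $O(\log(k/q))$ nonzero entries per column, having this property. For each fixed subspace of dimension at most $k$, with probability at least $1-q$,
\begin{equation}\label{ose}
\tfrac12\|v\|\le\|Sv\|\le\tfrac32\|v\|
\end{equation}
for all $v$ in the subspace. It can be drawn in time nearly linear in its number of nonzero entries.

\textbf{(F2)} \cite{Ach}. Let $\xi^1,\dots,\xi^J$ be independent and uniform on $\{\pm1\}^m$, and let $0<\gamma\le1/2$. For fixed $v$, the number $(J^{-1}\sum_i\ip{\xi^i}{v}^2)^{1/2}$ is within $\gamma\|v\|$ of $\|v\|$ with probability at least $1-2e^{-J\gamma^2/8}$.

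\textbf{(F3)} \cite{CHW}. For $\Delta\ne0$, draw $i_1,\dots,i_s$ independently with probabilities $\Delta_i^2/\|\Delta\|^2$. We call
\[
z=\frac1s\sum_{l=1}^s\frac{\|\Delta\|^2}{\Delta_{i_l}}e_{i_l}
\]
an $s$-sample of $\Delta$. For fixed $v$, direct calculation shows that $\ip zv$ has mean $\ip\Delta v$ and variance at most $\|\Delta\|^2\|v\|^2/s$.

\textbf{(F4)} \cite{CCF}. A CountSketch $\Gamma\in\mathbb R^{s\times m}$ has independent columns, each with one random sign in a uniformly random row. For fixed $\Delta$ and $v$, the variable $\ip{\Gamma\Delta}{\Gamma v}$ has mean $\ip\Delta v$ and variance
\[
\frac1s\sum_{i\ne j}(\Delta_i^2v_j^2+\Delta_iv_i\Delta_jv_j)\le\frac2s\|\Delta\|^2\|v\|^2.
\]

\subsection{Construction of the tracker}

Fix $g_1,\dots,g_K$ as in Proposition~\ref{track}, and put
\begin{gather*}
\gamma=\alpha/20,\qquad L=1+\lfloor\log_2k\rfloor,\\
A=(18L/\gamma)^2,\qquad s_0=\lceil A\sqrt m\,\rceil.
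\end{gather*}
Draw the following objects independently:
\begin{itemize}
\item $S$ as in (F1), with $q=p/(6n)$;
\item $J=\lceil8\gamma^{-2}\ln(12nk/p)\rceil$ sign vectors $\xi^i$;
\item $H$ CountSketches with $s_0$ rows, where $H$ is the least odd integer that is at least $8\ln(12nk^2(J+1)/p)$.
\end{itemize}
Thus $A,J,H=\Ot(1)$, $\nu=\Ot(k)$ and $s_0=\Ot(\sqrt m)$. For each atom, store $Sg$ and the $H$ vectors $\Gamma g$.

Let $\Omega_1$ be the event that \eqref{ose} holds on $V_K+\operatorname{span}\{g\}$ for every atom $g$. Let $\Omega_2$ be the event that the conclusion of (F2) holds for all vectors $(I-P_t)g$ with $t\le K$. Each event fails with probability at most $p/6$.

\emph{Representatives.} Apply Gram--Schmidt to $g_1,g_2,\dots$ in the inner product $\ip{S\cdot}{S\cdot}$. On $\Omega_1$ this yields nested bases $\phi_1,\dots,\phi_t$ of $V_t$ for which the $S\phi_j$ are orthonormal. Define
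\begin{equation}\label{rep}
g^{[t]}=g-\sum_{j\le t}\ip{S\phi_j}{Sg}\,\phi_j .
\end{equation}
The tracker does not form these vectors for the unselected atoms.

\begin{lemma}\label{lrep}
On $\Omega_1$ we have $\|g^{[t]}\|\le3d_t(g)$. Moreover, $\ip\Delta{g^{[t]}}=\ip\Delta g$ for every $\Delta\perp V_t$.
\end{lemma}

\begin{proof}
The second claim holds because $g-g^{[t]}\in V_t$. The vector $g^{[t]}$ minimizes $\|Sv\|$ over $v\in g+V_t$. Hence
$\|g^{[t]}\|\le2\|Sg^{[t]}\|\le2\|S(g-P_tg)\|\le3d_t(g)$.
\end{proof}

For each CountSketch, maintain the $s_0\times\nu$ matrix $Q_t=\sum_{j\le t}(\Gamma\phi_j)(S\phi_j)^{\top}$. By \eqref{rep},
\begin{align}
\Gamma g^{[t]}&=\Gamma g-Q_t\,Sg,\label{evalG}\\
\ip z{g^{[t]}}&=\ip zg-\Big\langle\sum_{j\le t}\ip z{\phi_j}S\phi_j,\;Sg\Big\rangle.\label{evalz}
\end{align}
Formula \eqref{evalG} costs $O(s_0\nu)$ per atom. In \eqref{evalz}, the sum over $j$ is common to all atoms and costs $O((m+\nu)k)$. After that, the cost per atom is $O(s+\nu)$ if $z$ has at most $s$ nonzero entries.

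\emph{Tracks and blocks.} For each $x\in\{y,\xi^1,\dots,\xi^J\}$, compute and store the \emph{track} $x_t=(I-P_t)x$. Its \emph{scale} is $\sigma_t=\delta\|r_t\|$ if $x=y$, and $\sigma_t=1$ otherwise. Both $\sigma_t$ and $w_t(g)$ are nonincreasing in $t$.

A \emph{block} is an interval $(u,v]=(2^ij,2^i(j+1)]\subset(0,K]$, with integers $i,j\ge0$. There are at most $2k$ blocks, of at most $L$ lengths. Every integer interval $(a,t]\subset(0,K]$ is the disjoint union of its maximal blocks, and there are at most $2L$ of these. For a given track, the \emph{increment} and the \emph{load} of a block are
\[
\Delta=x_u-x_v=(P_v-P_u)x,\qquad \ell=\|\Delta\|^2/\sigma_u^2.
\]
Note that $\Delta\perp V_u$. The block is \emph{heavy} for this track if $\ell>\sqrt m$, and \emph{light} otherwise.

\begin{lemma}\label{lload}
For each track, the loads sum to at most $2Lm\ln(1/\varepsilon)$. Hence at most $2L\sqrt m\ln(1/\varepsilon)$ blocks are heavy.
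\end{lemma}

\begin{proof}
We have $\|\Delta\|^2=\|x_u\|^2-\|x_v\|^2$, and blocks of equal length are disjoint. For a sign vector, the loads of one length therefore sum to at most $\|x\|^2=m\le2m\ln(1/\varepsilon)$. For $x=y$,
\[
\ell=\delta^{-2}\Big(1-\frac{\|r_v\|^2}{\|r_u\|^2}\Big)\le2m\ln\frac{\|r_u\|}{\|r_v\|}.
\]
Over one length these terms sum to at most $2m\ln(1/\varepsilon)$.
\end{proof}

\emph{Anchors and updates.} Each atom $g$ has an \emph{anchor} time $a=a(g)$. To anchor $g$ at the current time $a$, compute $\ip{x_a}g$ exactly for every track, and store the $H$ vectors $\Gamma g^{[a]}$ given by \eqref{evalG}. All atoms are anchored at time $0$. At each time $t\ge1$ the tracker does the following.

\begin{enumerate}
\item For each track, each block $(u,t]$ ending at $t$, and each atom with $a\le u$, it stores an estimate of $\ip\Delta g$. For a light block, this is the median of the $H$ numbers $\ip{\Gamma\Delta}{\Gamma g^{[a]}}$. For a heavy block, it is the median of $\ip z{g^{[u]}}$ over $H$ fresh $\lceil A\ell\rceil$-samples $z$ of $\Delta$. The samples are shared by all atoms.

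\item For each track and atom, it estimates $\ip{x_t}g$ by subtracting from $\ip{x_a}g$ the stored estimates for the maximal blocks of $(a,t]$. Call the result $\hat N_t(g)$ when $x=y$. Let $\hat w_t(g)$ be the larger of $\tau$ and the root mean square of the results for the $J$ sign vectors.

\item If $\hat w_t(g)<\hat w_a(g)/2$ or $\|r_t\|<\|r_a\|/2$, it anchors $g$ at $t$.
\end{enumerate}
Whenever an atom is anchored, including at time $0$, its values $\hat N_t(g)$ and $\hat w_t(g)$ are computed anew from the exact inner products. The tracker then returns
\[
\hat c_t(g)=\frac{|\hat N_t(g)|}{\|r_t\|\,\hat w_t(g)}.
\]
It aborts if it would divide by zero or exceed the operation bound established below.

\subsection{Proof of Proposition~\ref{track}}

\emph{Accuracy of the block estimates.} Condition on $S$ and the sign vectors, and suppose that $\Omega_1$ holds. All increments and representatives are now fixed. Consider a track, a block $(u,v]$, an atom $g$ and any time $a\le u$.

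Since $\Delta\perp V_u\supset V_a$, Lemma~\ref{lrep} gives
\[
\ip\Delta{g^{[a]}}=\ip\Delta{g^{[u]}}=\ip\Delta g,
\]
and both representatives have norm at most $3w_a(g)$. The sketch or sample size is at least $A\ell$ in both the light and the heavy case. By (F3) and (F4), the $H$ numbers in the median are independent and unbiased, with variance at most $18\sigma_a^2w_a(g)^2/A$.

By Chebyshev's inequality, each has error at most
\begin{equation}\label{blockerr}
\frac{9\,\sigma_aw_a(g)}{\sqrt A}=\frac{\gamma\,\sigma_aw_a(g)}{2L}
\end{equation}
with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-H/8}$.

There are at most $2nk^2(J+1)$ choices of track, block, atom and $a$. So \eqref{blockerr} holds for all of them, except with probability $p/6$. Because the union bound covers every $a$, it does not matter that the actual anchors depend on the sketches. From now on we work on the intersection of this event with $\Omega_1\cap\Omega_2$, which has probability at least $1-p/2$.

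\emph{Accuracy of the scores.} Fix an atom and omit it from the notation. Summing \eqref{blockerr} over at most $2L$ blocks, every estimate in update 2) has error at most $\gamma\sigma_aw_a$. For a sign vector $x$ we have $\ip{x_t}g=\ip x{(I-P_t)g}$. The event $\Omega_2$ and the triangle inequality for the root mean square therefore give
\begin{equation}\label{errs}
\begin{gathered}
|\hat N_t-\ip{r_t}g|\le\gamma\delta\|r_a\|w_a,\\
|\hat w_t-w_t|\le2\gamma w_a,\qquad|\hat w_a-w_a|\le\gamma w_a.
\end{gathered}
\end{equation}
Recall that $\gamma\le1/40$. If $\hat w_t\ge\hat w_a/2$, then
\[
w_t\ge\Big(\frac{1-\gamma}2-2\gamma\Big)w_a\ge\frac{w_a}4.
\]
After update 3) we thus have $w_a\le4w_t$ and $\|r_a\|\le2\|r_t\|$, and \eqref{errs} holds whether or not the anchor has moved. Consequently
\[
|\hat N_t-\ip{r_t}g|\le8\gamma\delta\|r_t\|w_t,\qquad|\hat w_t-w_t|\le8\gamma w_t.
\]
It follows that
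\[
|\hat c_t-c_t|\le\frac{8\gamma(\delta+c_t)}{1-8\gamma}\le20\gamma\max\{\delta,c_t\},
\]
which is \eqref{acc}.

\emph{Number of anchors.} If $\hat w_t<\hat w_a/2$, then \eqref{errs} gives
\[
w_t\le\Big(\frac{1+\gamma}2+2\gamma\Big)w_a\le\frac34w_a.
\]
As $w_t$ is nonincreasing and lies in $[\tau,1]$, this happens at most $\log_{4/3}(1/\tau)$ times per atom. The other condition in update 3) occurs at most $\log_2(1/\varepsilon)$ times per atom. Each atom is therefore anchored $\Ot(1)$ times.

\emph{Operation count.} The total costs per atom are as follows.
\begin{itemize}
\item Preprocessing costs $\Ot(m)$.
\item Each anchoring costs $O(Jm+Hs_0\nu)$, for a total of $\Ot(m+k\sqrt m)$.
\item Light blocks cost $O(JkHs_0)=\Ot(k\sqrt m)$.
\item A heavy block costs $O(H(A\ell+\nu))$ by \eqref{evalz}. By Lemma~\ref{lload}, the total is $\Ot(m+k\sqrt m)$.
\item The sums in update 2) cost $O(JLk)$.
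\end{itemize}
The work common to all atoms consists of the two Gram--Schmidt processes, the tracks, the matrices $Q_t$, the vectors $\Gamma\Delta$, the samples, and the sums in \eqref{evalz}. Every load is at most $m$, so each of these costs $\Ot(mk)$ per step or per block. Their total is $\Ot(mk^2)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{main}}

Outside the tracker, a step costs $\Ot(n)$ for the weights and $\Ot(mk)$ for the exact scores and the projection. With Proposition~\ref{track}, this proves the operation bound.

Suppose that \eqref{acc} holds at time $t$. Then $|\hat c_t-c_t|\le\alpha(\delta+c_t)$. Since $\alpha\le1/7$, every atom satisfies
\begin{align*}
c_t(g)\le U(g)&\le\frac{(1+\alpha)c_t(g)+2\alpha\delta}{1-\alpha}\\
&\le(1+7\alpha)\max\{c_t(g),\delta/2\}.
\end{align*}
We have $(1+7\alpha)^\beta\le e$ and $2^\beta\ge n$. Hence
\[
W:=\sum_{g\in\mathcal D_n\cup\{\bot\}}U(g)^\beta\le\delta^\beta+eZ_t\le4Z_t.
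\]
One trial in Step 4 proposes and accepts $g$ with probability $c_t(g)^\beta/W$. So a trial succeeds with probability at least $1/4$, and the accepted element has exactly the law \eqref{gibbs}. All trials of the step fail with probability at most $p/(2k)$.

It remains to handle the fact that the atoms are chosen adaptively. Let $\omega$ denote all the random numbers of the tracker. Its outputs are functions of $\omega$ and of the history $(g_1,\dots,g_t)$ alone, since it never sees rejected proposals. Call a history \emph{good for $\omega$} if the tracker does not abort on it and \eqref{acc} holds at every time along it.

Consider an ideal run of \eqref{gibbs} that is independent of $\omega$. Condition on this run and apply Proposition~\ref{track} to the longest history at which it makes a draw. With probability at least $1-p/2$, all histories at which it makes a draw are good for $\omega$.

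Now fix $\omega$. At every good history, the algorithm has the same transition law as the ideal run, apart from a failure of probability at most $p/(2k)$. We can therefore couple the two runs to agree until a draw is required at a bad history or all trials of a step fail. The ideal run has the same law for every $\omega$, so it is independent of $\omega$ in this coupling. The runs thus differ with probability at most $p/2+k\cdot p/(2k)=p$.

Finally, by \eqref{near}, all draws of the ideal run have score at least $(1-\eta)\mu_t$, except with probability $kne^{-\eta\beta}\le p$. For a drawn atom this is assertion 1). For the symbol $\bot$ it says $\delta\ge(1-\eta)\mu_t$, which gives assertion 2). \hfill$\square$

\subsection{Proof of Theorem~\ref{hard}}

Index the first two parts of the graph by $i\le n$ and $j\le k$. Let $E_{ij}\in\{0,1\}$ record the edges between them. Let $a_i,b_j\in\{0,1\}^N$ record their neighbours in the third part, and put $b_{k+1}=0$. Define
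\[
T_{ij}=\ip{a_i}{b_j}-N(1-E_{ij})-\tfrac12.
\]
Then $T_{ij}\ge1/2$ if $i$ and $j$ lie in a common triangle, and $T_{ij}\le-1/2$ otherwise. Put $\Lambda_{i,k+1}=0$ and
\[
\Lambda_{ij}=k-j+\tfrac12\|b_j\|^2-N(1-E_{ij})-\tfrac12 .
\]

Regard $\mathbb R^N$ as a coordinate subspace of $\mathbb R^m$, with all-ones vector $\mathbf 1$. Let $e_0,\dots,e_k$ be further coordinate vectors. For a small $\theta>0$, define
\begin{align*}
q_j&=e_j+\tfrac58\theta\sqrt N\,(b_j-b_{j+1}),\\
\psi_i&=\tfrac35e_0+\frac{4(2a_i-\mathbf1)}{5\sqrt N}+\theta\sum_{j=1}^k(\Lambda_{ij}-\Lambda_{i,j+1})e_j,\\
y&=\tfrac53e_0+\sum_{j=1}^k(1+\theta(k-j))q_j.
\end{align*}
The atoms are the $q_j/2$ and the $\psi_i/2$. They are built in $O((n+k)m)$ operations.

In this proof, constants in $O(\cdot)$ applied to powers of $\theta$ may be polynomial in $m$. We take $\theta=m^{-C}$ for a large absolute integer $C$. Then
\begin{gather*}
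\ip{q_j}{q_l}=1_{\{j=l\}}+O(\theta^2),\\
\|\psi_i\|^2=1+O(\theta^2),\qquad\ip{\psi_i}{q_j}=O(\theta).
\end{gather*}
In particular, the atoms have norm at most one.

Suppose that the first $j-1$ selections were $q_1/2,\dots,q_{j-1}/2$. By these relations, every unselected atom has distance $\frac12+O(\theta^2)$ from $V_{j-1}$. The denominators in \eqref{score} therefore agree up to factors $1+O(\theta^2)$, for every $\tau$.

The vector $\frac53e_0+\sum_{l\ge j}(1+\theta(k-l))q_l$ is congruent to $y$ modulo $V_{j-1}$, and its projection onto $V_{j-1}$ is $O(\theta^2)$. So it equals $r_{j-1}$ up to $O(\theta^2)$. The sums over $l\ge j$ telescope, and we obtain
\begin{align*}
\ip{r_{j-1}}{q_l}&=1+\theta(k-l)+O(\theta^2),\qquad l\ge j,\\
\ip{r_{j-1}}{\psi_i}&=1+\theta(k-j+T_{ij})+O(\theta^2).
\end{align*}

The run does not stop here. Indeed, $\frac53\le\|r_{j-1}\|\le\|y\|\le\sqrt{k+3}$, so $\|r_{j-1}\|>\varepsilon\|y\|$, and the score of $q_j/2$ exceeds $1/(5\sqrt k)\ge\delta$. The exact criterion selects $q_j/2$ if vertex $j$ lies in no triangle, and some $\psi_i/2$ otherwise. By induction, the graph has a triangle exactly when some $\psi_i/2$ is selected within $k$ steps. \hfill$\square$

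\subsection{Proof of Theorem~\ref{learn}}

The operation bound follows from $k\le\lceil\sqrt m\,\rceil$. Assume assertions 1) and 2) of Theorem~\ref{main}, and put $R_t=\|r_t\|^2-\|y-h\|^2$. Since $\|r_t\|^2=\ip{r_t}{y-h}+\ip{r_t}h$ and $w_t\le1$, we have, for $r_t\ne0$,
\begin{equation}\label{dual}
R_t\le2\ip{r_t}h\le2\mathcal B\|r_t\|\max_{g\in\mathcal D_n}c_t(g).
\end{equation}

A step decreases $\|r_t\|^2$ by at least $c_t(g_{t+1})^2\|r_t\|^2$. So $R_{t+1}\le R_t-R_t^2/(16\mathcal B^2)$ whenever $R_t>0$. If all $k$ steps are made and $R_k>0$, then $1/R_t$ grows by at least $1/(16\mathcal B^2)$ per step, and hence $R_k\le16\mathcal B^2/k$. If the run ends earlier, then $R_t\le M^2/m^2$ or, by \eqref{dual}, $R_t\le4\mathcal BM/\sqrt m$. In every case,
\begin{equation}\label{emp}
\mathcal E_{\bf z}(\pi_Mf_{\bf z})\le\mathcal E_{\bf z}(h)+16(\mathcal B+M)^2\sqrt{\ln(mn)/m}.
\end{equation}

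By scaling, take $M=1$. Let $\mathcal F$ consist of the truncations of all combinations of at most $k$ atoms. By \cite[Theorems 9.4 and 9.5]{GKKW}, its empirical $L^1$ covering numbers are uniformly bounded by $\mathcal N(s)=n^k(C/s)^{2(k+1)}$ for $0<s\le1$. By \cite[Theorem 11.4]{GKKW}, for $u>0$, all $f\in\mathcal F$ satisfy
\begin{equation}\label{unif}
\mathcal E(f)-\mathcal E(f_\rho)\le2\big(\mathcal E_{\bf z}(f)-\mathcal E_{\bf z}(f_\rho)\big)+2u,
\end{equation}
except with probability $14\,\mathcal N(u/40)e^{-um/2568}$. This is at most $p$ for $u=C(k\ln(mn)+\ln(2/p))/m$. We may assume $u\le2$, since otherwise the theorem is trivial.

By Hoeffding's inequality and \eqref{prior}, with probability at least $1-p$,
\[
\mathcal E_{\bf z}(h)-\mathcal E_{\bf z}(f_\rho)\le\mathcal B^2n^{-2r}+C(\mathcal B+1)^2\sqrt{\ln(2/p)/m}.
\]
Inserting this and \eqref{emp} into \eqref{unif} completes the proof. \hfill$\square$

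\begin{thebibliography}{99}

\bibitem{BCDD} A. R. Barron, A. Cohen, W. Dahmen and R. A. DeVore, ``Approximation and learning by greedy algorithms,'' \emph{Ann. Statist.}, vol. 36, 2008.

\bibitem{Efroymson} M. A. Efroymson, ``Multiple regression analysis,'' in \emph{Mathematical Methods for Digital Computers}. Wiley, 1960.

\bibitem{CCG} S. Chen, C. F. N. Cowan and P. M. Grant, ``Orthogonal least squares learning algorithm for radial basis function networks,'' \emph{IEEE Trans. Neural Netw.}, vol. 2, 1991.

\bibitem{XLZLX} L. Xu, S. Lin, J. Zeng, X. Liu and Z. Xu, ``Greedy criterion in orthogonal greedy learning,'' arXiv:1604.05993, 2016.

\bibitem{Tem08} V. N. Temlyakov, ``Relaxation in greedy approximation,'' \emph{Constr. Approx.}, vol. 28, 2008.

\bibitem{MDR} M. Moussallam, L. Daudet and G. Richard, ``Matching pursuits with random sequential subdictionaries,'' arXiv:1107.2509, 2011.

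\bibitem{Khanna} R. Khanna, E. Elenberg, A. Dimakis, S. Negahban and J. Ghosh, ``Scalable greedy feature selection via weak submodularity,'' in \emph{Proc. AISTATS}, 2017.

\bibitem{DK} A. Das and D. Kempe, ``Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection,'' in \emph{Proc. ICML}, 2011.

\bibitem{SBA} E. M. Saad, G. Blanchard and S. Arlot, ``Online orthogonal matching pursuit,'' arXiv:2011.11117, 2020.

\bibitem{LFU} D. Lin, D. P. Foster and L. H. Ungar, ``VIF regression: a fast regression algorithm for large data,'' \emph{J. Amer. Statist. Assoc.}, vol. 106, 2011.

\bibitem{HV} A. Hashemi and H. Vikalo, ``Sampling requirements and accelerated schemes for sparse linear regression with orthogonal least-squares,'' arXiv:1608.02549, 2016.

\bibitem{YHC} H. Yu, J. He and M. Cheng, ``Fast orthogonal matching pursuit through successive regression,'' arXiv:2404.00146, 2024.

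\bibitem{CHW} K. L. Clarkson, E. Hazan and D. P. Woodruff, ``Sublinear optimization for machine learning,'' \emph{J. ACM}, vol. 59, 2012.

\bibitem{BLSS} J. van den Brand, Y. T. Lee, A. Sidford and Z. Song, ``Solving tall dense linear programs in nearly linear time,'' in \emph{Proc. STOC}, 2020.

\bibitem{KOS} I. Karmarkar, L. O'Carroll and A. Sidford, ``Solving matrix games with near-optimal matvec complexity,'' arXiv:2601.02347, 2026.

\bibitem{Ouyang} Y. Ouyang, ``An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball,'' arXiv:2609.10314, 2026.

\bibitem{VW} V. Vassilevska Williams and R. R. Williams, ``Subcubic equivalences between path, matrix, and triangle problems,'' \emph{J. ACM}, vol. 65, 2018.

\bibitem{MT} F. McSherry and K. Talwar, ``Mechanism design via differential privacy,'' in \emph{Proc. FOCS}, 2007.

\bibitem{Tem00} V. N. Temlyakov, ``Weak greedy algorithms,'' \emph{Adv. Comput. Math.}, vol. 12, 2000.

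\bibitem{Sarlos} T. Sarl\'os, ``Improved approximation algorithms for large matrices via random projections,'' in \emph{Proc. FOCS}, 2006.

\bibitem{DNPR} C. Dwork, M. Naor, T. Pitassi and G. N. Rothblum, ``Differential privacy under continual observation,'' in \emph{Proc. STOC}, 2010.

\bibitem{Fahrbach} M. Fahrbach, G. L. Miller, R. Peng, S. Sawlani, J. Wang and S. C. Xu, ``Graph sketching against adaptive adversaries applied to the minimum degree algorithm,'' in \emph{Proc. FOCS}, 2018.

\bibitem{ETW} E. N. Epperly, J. A. Tropp and R. J. Webber, ``Embrace rejection: kernel matrix approximation by accelerated randomly pivoted Cholesky,'' arXiv:2410.03969, 2024.

\bibitem{Cohen} M. B. Cohen, ``Nearly tight oblivious subspace embeddings by trace inequalities,'' in \emph{Proc. SODA}, 2016.

\bibitem{Ach} D. Achlioptas, ``Database-friendly random projections: Johnson--Lindenstrauss with binary coins,'' \emph{J. Comput. Syst. Sci.}, vol. 66, 2003.

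\bibitem{CCF} M. Charikar, K. Chen and M. Farach-Colton, ``Finding frequent items in data streams,'' in \emph{Proc. ICALP}, 2002.

\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk, \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\end{thebibliography}
\end{document}
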